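# Patterns of Independence in Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which systems of independence requirements in a causal graph can be met efficiently by one conditioning set. The requirements are described by a fixed graph $H$ with at least one edge, called the pattern. Each vertex of $H$ stands for a set of variables on which we may not condition, and each edge asks that two of these sets be d-separated. Vertices with equal neighbourhoods can be merged, so we assume there are none.

We show that deciding whether a d-separator exists is NP-complete unless $H$ is a join of split graphs. For joins of split graphs we give a linear time algorithm. The problem is then P-complete if $H$ has an induced four-vertex path, and NL-complete otherwise. In particular, two setpairs already give an NP-complete problem, where hardness was previously known for five. We also show that, unless P = NP, a minimum cost d-separator can be approximated within a constant factor exactly when $H$ is a clique, possibly together with an isolated vertex. Finally, for $k$ singleton setpairs and no hidden variables, we reduce the exponential factor in the time needed to find a d-separator from $2^{4k^3}$ to $4^k$. A factor of $2^{o(k)}$ would contradict the Exponential Time Hypothesis.

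## 1 Introduction

A causal graph is a directed acyclic graph whose vertices are random variables. The conditional independences that it guarantees are given by Pearl's criterion of d-separation [10]. Suppose that we wish to stratify a data set once, so that several independences hold within every stratum. We then need one set of variables that d-separates several pairs of sets simultaneously. The requirements can interfere with each other, because a variable that removes one dependence may create another.

The case of a single setpair $(X,Y)$ is well understood. Separators correspond to cuts in a moral graph [9], and minimum separators can be found using network flows [1, 12]. A separator can be found in linear time even if some variables are hidden [13]. Atherton, Ruths and Vetta [2] studied multiple setpairs. They proved that deciding the existence of a common d-separator is NP-hard for five setpairs, and that it takes polynomial time for any fixed number of singleton setpairs.

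The number of setpairs, however, turns out to be a poor guide to difficulty. Take four disjoint sets $X_1,Y_1,X_2,Y_2$. We will see that separating $X_1$ from $Y_1$ and $X_2$ from $Y_2$ is NP-complete. If we *also* require that $X_1$ be separated from $Y_2$, the problem can be solved in linear time. This suggests the question that we answer here:

*For which patterns of independence requirements can a common d-separator be found efficiently?*

For ordinary cuts, the influence of the demand pattern is an established subject; see Chekuri and Madan [3]. We know of no corresponding study for d-separation, where even feasibility depends on the pattern in a non-trivial way.

### 1.1 Overview of the Paper

In Section 2 we describe the dependences that survive conditioning on an ancestral set. We also identify the sets of variables whose ancestors can be conditioned on without harm. In Section 3 we state our main result, Theorem 1, which classifies every fixed pattern as NL-complete, P-complete or NP-complete. Section 4 contains the algorithms and Section 5 the hardness proofs.

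In Section 6 we determine the patterns for which a minimum cost d-separator has a constant factor approximation, assuming P ≠ NP. Section 7 treats singleton setpairs. If hidden variables are allowed, two singleton setpairs already give an NP-complete problem. If they are not, we give an algorithm that is single-exponential in the number of setpairs.

### 1.2 Graph Theoretic Notation

Let $G=(V,E)$ be a causal graph, and let $\|G\|=|V|+|E|$. We write $\mathrm{An}(S)$ for the ancestors of a set $S$, including $S$ itself, and $\mathrm{Ch}(S)$ for its children. A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. The *family* of a vertex consists of the vertex and its parents.

A *walk* may traverse arcs in either direction, and a *path* is a walk with no repeated vertex. An internal occurrence of a vertex on a walk is a *collider* if both neighbouring arcs point into it, and a *non-collider* otherwise. A walk is *unblocked* by $Z$ if its colliders lie in $\mathrm{An}(Z)$ and its non-colliders lie outside $Z$. The set $Z$ *d-separates* two vertices if no path between them is unblocked by $Z$.

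A *pattern* is a simple undirected graph $H$ with at least one edge. Its vertices are called *colours*. An instance for $H$ consists of $G$ and pairwise disjoint, possibly empty, sets $X_\alpha\subseteq V$, one for each colour $\alpha$. The vertices of $T=\bigcup_\alpha X_\alpha$ are *terminals*. Two terminals with adjacent colours form a *demand*. A *d-separator* is a set $Z\subseteq V\setminus T$ that d-separates every demand, and $\mathrm{Sep}(H)$ is the problem of deciding whether one exists.

The problem of [2] with $k$ setpairs is the case where $H$ is a matching with $k$ edges. Overlapping setpairs are covered by taking one colour for each cell of their Venn diagram. An isolated colour represents *hidden* variables, which occur in no demand but cannot be selected.

Two colours are *twins* if they have the same neighbourhood. Merging twins changes neither $T$ nor the demands, so it suffices to study twin-free patterns. A graph is *split* if its vertices can be partitioned into a clique and an independent set. The *join* of one or more disjoint graphs is obtained by adding all edges between different graphs. We write $P_4$ for the path on four vertices.

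## 2 D-Separation and Ancestral Sets

### 2.1 Open Walks

It is convenient to argue with walks, since they can be concatenated freely. The following standard fact allows this.

**Observation 1** *If two distinct vertices are joined by a walk unblocked by $Z$, then they are joined by a path unblocked by $Z$.*

**Proof:** Take a shortest such walk. Each endpoint occurs only once. Suppose that an internal vertex $v$ occurs twice, and delete the portion between the two occurrences. If $v$ is now a non-collider, then one of those occurrences was a non-collider, so $v\notin Z$. If $v$ is now a collider, follow the old walk from the first occurrence for as long as the arcs point forwards. By acyclicity we stop at a collider, so $v\in\mathrm{An}(Z)$. In both cases we have a shorter unblocked walk. □

Let $A$ be ancestral. A walk is *$A$-open* if its colliders lie in $A$ and its non-colliders lie outside $A\setminus T$. We call $A$ *good* if no demand is joined by an $A$-open walk. The next lemma restates the ancestral closure property of [2, Corollary 5].

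**Lemma 1** *If $Z\subseteq V\setminus T$ d-separates a demand, then no $\mathrm{An}(Z)$-open walk joins that demand. If $A$ is good, then $A\setminus T$ is a d-separator. Hence a d-separator exists if and only if a good set exists.*

**Proof:** As $Z\subseteq \mathrm{An}(Z)\setminus T$, an $\mathrm{An}(Z)$-open walk is unblocked by $Z$, and Observation 1 applies. As $\mathrm{An}(A\setminus T)\subseteq A$, a path unblocked by $A\setminus T$ is $A$-open. □

Consider a walk between terminals $x$ and $y$. Its *arm* at $x$ is the longest portion that starts at $x$ and has all arcs pointing towards $x$. The other end of the arm, possibly $x$ itself, is its *top*. The arm at $y$ is defined likewise. If the walk has no collider, the two arms share their top and cover the walk. Otherwise, we call the portion from one top to the other the *middle*.

**Observation 2** *If an $A$-open walk between terminals has a collider, then its middle lies in $A$. Every vertex of the middle that is not a collider is a terminal. In particular, both tops are terminals.*

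**Proof:** The first and last arcs of the middle point inwards. So each vertex of the middle is an ancestor of a collider, and lies in $A$. A non-collider in $A$ must be a terminal, and the endpoints are terminals. □

The middle is thus essentially a buffer path in the sense of [2].

### 2.2 Blocks

All possible middles can be summarised by one partition of the terminals. Two terminals are *linked* by $A$ if they lie together in the family of some vertex of $A$. The *blocks* of $A$ are the classes of the equivalence relation on $T$ generated by these links. A terminal outside $A$ forms a block on its own, and enlarging $A$ can only merge blocks. A directed path, possibly of length zero, is *clear* for $A$ if it avoids $A\setminus T$.

**Lemma 2** *Distinct terminals $x,y$ are joined by an $A$-open walk if and only if there are clear paths from some $b$ to $x$ and from some $b'$ to $y$, where $b=b'$ or $b$ and $b'$ are terminals in the same block of $A$.*

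**Proof:** The arms of an open walk are clear. If there is no collider, their tops coincide. Otherwise, apply Observation 2. Colliders are never consecutive, so successive vertices of the middle that are not colliders are terminals in $A$ that are adjacent or have a common child in $A$. Hence the tops lie in one block.

Conversely, if $b=b'$, the two clear paths form an open walk without colliders. If $b\ne b'$, take a sequence of links from $b$ to $b'$. Replace each link by an arc, or by two arcs into a common child in $A$. The resulting walk lies in $A$, and its non-terminals occur only as colliders. Attaching the two clear paths gives an open walk. □

Lemma 2 gives a test for goodness. From a terminal $x$, search backwards along clear paths, add every block that is met, and then search forwards along clear paths. Doing so for every $x$ takes $O(|T|\cdot\|G\|)$ time. If $A$ is not good, the test produces a demand and two clear paths as in the lemma. In particular, $\mathrm{Sep}(H)$ is in NP.

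### 2.3 Safe Colours

For one setpair, if any d-separator exists then the selectable ancestors of the setpair form one [13, Lemma 1]. This fails for general patterns, but part of it survives.

Say that a colour *misses* an edge of $H$ if it is adjacent to neither end. A colour is *safe* if it misses no edge, and *unsafe* otherwise.

**Lemma 3** *If $A$ is good and the terminal $x$ has a safe colour, then $A\cup\mathrm{An}(x)$ is good.*

**Proof:** Suppose that an $(A\cup \mathrm{An}(x))$-open walk joins a demand $p,q$. Its non-colliders avoid $A\setminus T$. Since the walk is not $A$-open, it has a collider in $\mathrm{An}(x)\setminus A$. Let $c$ be the first such collider, starting from $p$.

A directed path from $c$ to $x$ avoids $A$, because $A$ is ancestral. Following the walk from $p$ to $c$, and then this path, gives an $A$-open walk from $p$ to $x$. So the colours of $p$ and $x$ are not adjacent. By symmetry, neither are the colours of $q$ and $x$. Thus the colour of $x$ misses an edge, a contradiction. □

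## 3 A Classification of Patterns

We can now state the main theorem. Completeness refers to logarithmic space reductions.

**Theorem 1** *Let $H$ be a fixed twin-free pattern.*

*(i) If $H$ is a join of split graphs and has no induced $P_4$, then $\mathrm{Sep}(H)$ is NL-complete.*

*(ii) If $H$ is a join of split graphs and has an induced $P_4$, then $\mathrm{Sep}(H)$ is P-complete.*

*(iii) If $H$ is not a join of split graphs, then $\mathrm{Sep}(H)$ is NP-complete.*

*In cases (i) and (ii), a d-separator can be found in linear time if one exists.*

The theorem follows from Theorems 3–6 below. Let us first see why split graphs appear. Call an edge of $H$ a *dilemma* if both its ends are unsafe and some colour misses it.

**Lemma 4** *Let $H$ be twin-free. Then its safe colours form a clique. Moreover, $H$ is a join of split graphs if and only if it has no dilemma. In such a join, every colour on the clique side of one of the split graphs is safe.*

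**Proof:** Suppose that $\sigma$ and $\tau$ are distinct, non-adjacent safe colours. Every neighbour $\rho$ of $\tau$ is adjacent to $\sigma$, as otherwise $\sigma$ misses $\tau\rho$. By symmetry, $\sigma$ and $\tau$ are twins. This proves the first statement.

Let $H$ be the join of split graphs $H_i$, with cliques $K_i$ and independent sets $I_i$. The colours not adjacent to $\sigma\in K_i$ are $\sigma$ itself and its non-neighbours in $I_i$. They span no edge, so $\sigma$ is safe. If a colour misses an edge, then the colour and the edge lie in the same $H_i$. The edge has an end in $K_i$, so it is not a dilemma.

Conversely, suppose that $H$ has no dilemma. The graph $H$ is the join of the subgraphs induced on the components of its complement. Assume that one component contains two unsafe colours that are adjacent in $H$. Take a shortest path $\alpha_0,\dots,\alpha_d$ between them in the complement, so that $d\ge2$. For $0<j<d$, the colour $\alpha_j$ misses the edge $\alpha_{j-1}\alpha_{j+1}$ of $H$. Thus every $\alpha_j$ is unsafe, and $\alpha_0\alpha_2$ is a dilemma. This contradiction shows that the unsafe colours of each component are independent in $H$. As the safe colours form a clique, each of these subgraphs is split. □

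Here are some natural patterns and their places in the classification.

• **Mutual Independence.** A complete pattern asks that the sets be mutually independent given $Z$. This is case (i), with or without hidden variables.

• **Disjoint Setpairs.** In a matching with at least two edges, every edge is a dilemma. So the problem of [2] is NP-complete for every fixed $k\ge2$.

• **Placebo Tests.** Suppose that outcomes $Y_i$ are recorded before treatments $X_j$ whenever $1\le i\le j\le r$, and that we want each treatment to be independent of all earlier outcomes. The problem is NL-complete for $r=1$ and P-complete for $r=2$. It is NP-complete for $r\ge3$, since $X_2Y_2$ is then a dilemma.

• **Short-Range Dependence.** Suppose that $X_i$ and $X_j$ must be separated whenever $|i-j|\ge2$, for $1\le i,j\le r$. The problem is NL-complete for $r=3$, P-complete for $r=4$ and NP-complete for $r\ge5$.

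## 4 D-Separation for Joins of Split Graphs

### 4.1 Mutual Independence

We begin with the demands between different graphs of a join. Let $T$ be partitioned into *parts* $T_1,\dots,T_r$. A vertex is *forced* if, for some $i\neq j$, it lies in both $\mathrm{An}(T_i)$ and $\mathrm{An}(T_j)\cup\mathrm{Ch}(T_j)$. A vertex is *forbidden* if its family meets two parts. The next lemma extends the characterization by hods in [2, Theorem 1], which concerns two parts.

**Lemma 5** *Let $A$ be ancestral. No $A$-open walk joins different parts if and only if $A$ contains every forced vertex and no forbidden vertex.*

**Proof:** Let $v$ be forced. It has a directed path to some $q\in T_i$, and it is an ancestor or a child of some $p\in T_j$, where $j\ne i$. If $v\notin A$, then no descendant of $v$ is in $A$, and we obtain an open walk without colliders between $p$ and $q$. If a forbidden vertex is in $A$, then two terminals of different parts in its family are linked, and Lemma 2 applies.

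Conversely, assume the condition on $A$, and take a shortest open walk between terminals $p,q$ of different parts. It has no internal terminal, since that terminal would be in a different part from one of the endpoints. If the walk has a collider then, by Observation 2, it is $p\to c\leftarrow q$ with $c\in A$. But $c$ is forbidden.

So the two arms have a common top. If the top is internal, then it is forced, and is a non-collider in $A\setminus T$. Hence the walk is a directed path, say from $p$ to $q$. Its second vertex is forced, so it lies in $A$ and cannot be internal. That vertex is therefore $q$, which is then a forbidden vertex in $A$. This is a contradiction. □

For complete patterns, it follows that infeasibility is always caused by at most two demands. No other twin-free pattern admits any such bound.

**Theorem 2** *Let $H$ be a twin-free pattern. If $H$ is complete, then an instance has a d-separator whenever every set of at most two demands is d-separated by some subset of $V\setminus T$. If $H$ is not complete then, for every $q\ge1$, there is an instance with no d-separator in which every $q$ demands are d-separated by some subset of $V\setminus T$.*

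**Proof:** Let $H$ be complete, and take the colour classes as the parts. If no good set exists then, by Lemma 5, some forced vertex $v$ has a forbidden ancestor $w$. The proof of that lemma gives one demand that has an open walk whenever $v\notin A$, and one that has an open walk whenever $w\in A$. Every ancestral set satisfies one of these two conditions. By Lemma 1, no set d-separates both demands.

If $H$ is not complete then, by Lemma 4, some colour $\gamma$ misses an edge $\alpha\beta$. Take terminals $u_0,\dots,u_q$, where $u_0$ has colour $\beta$, $u_q$ has colour $\alpha$, and the others have colour $\gamma$. For $1\le j\le q$, add a non-terminal $c_j$ with parents $u_{j-1},u_j$ and with a new child $x_j$ of colour $\alpha$.

There are $q+1$ demands. The demand $u_0,x_j$ fails exactly when $j$ is the least index with $c_j\notin Z$. The demand $u_0,u_q$ fails exactly when there is no such index. So every $Z$ fails exactly one demand, and each demand is the failing one for some $Z$. □

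### 4.2 A Linear Time Algorithm

The remaining demands have an end with a safe colour. By Lemma 3, we may place that end inside $A$. The condition for separation then has a simple form. For $S\subseteq T$, let $R_S(A)$ be the union of the blocks of $A$ that meet $S$.

**Lemma 6** *Let $S,Y$ be disjoint sets of terminals, let $A\supseteq S$ be ancestral, and put $R=R_S(A)$. No $A$-open walk joins $S$ to $Y$ if and only if*

$$R\cap Y=\emptyset\qquad\text{and}\qquad \mathrm{Ch}(R)\cap\mathrm{An}(Y)\subseteq A. \tag{1}$$

*In that case, $R_S(A\cup\mathrm{An}(Y))=R$.*

**Proof:** If $R$ meets $Y$, Lemma 2 gives an open walk. Suppose that $u\in R$ has a child $v\in\mathrm{An}(Y)\setminus A$. Then $u$ has a clear path through $v$ to $Y$, and Lemma 2 again gives an open walk.

Now assume (1), and suppose that an open walk joins $x\in S$ to $y\in Y$. Take $b,b'$ as in Lemma 2. Since $x\in A$, the clear path from $b$ to $x$ lies in $A$. It therefore consists of terminals, each linked to the next. Hence $b\in R$, and so $b'\in R$.

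Follow the clear path from $b'$ to $y$. If one vertex is in $R$, then the next is in $A$ by (1). That next vertex is therefore a terminal linked to its predecessor, so it is also in $R$. Thus $y\in R$, contradicting (1).

Finally, note that $R\subseteq A$. If the family of $v\in\mathrm{An}(Y)$ meets $R$, then $v\in R\cup\mathrm{Ch}(R)$, and so $v\in A$. Adding $\mathrm{An}(Y)$ therefore creates no new link at a terminal of $R$. □

For the rest of this section, let $H$ be the join of split graphs $H_i$, with cliques $K_i$ and independent sets $I_i$. Put $K=\bigcup_iK_i$, and let the part $T_i$ consist of the terminals with colours in $H_i$. For $\sigma\in K$, let $Y_\sigma$ be the set of terminals with colours adjacent to $\sigma$, and abbreviate $R_{X_\sigma}$ to $R_\sigma$.

Let $A_0$ be the smallest ancestral set that contains all forced vertices and all terminals with colours in $K$. By Lemmas 3–5, if a good set exists then some good set contains $A_0$. Every demand joins two parts or has an end with colour in $K$. Lemmas 5 and 6 therefore give:

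**Observation 3** *An ancestral set $A\supseteq A_0$ is good if and only if it contains no forbidden vertex and satisfies (1) with $(S,Y)=(X_\sigma,Y_\sigma)$ for every $\sigma\in K$.* □

**Theorem 3** *If the fixed twin-free pattern $H$ is a join of split graphs, then in linear time we can find a d-separator or decide that none exists.*

**Proof:** We express Observation 3 by a Horn formula. The variable $a_v$ represents $v\in A$, and $r_{\sigma,u}$ represents $u\in R_\sigma(A)$. The variable $f_{\sigma,v}$ represents the statement that $v\in A$ and the family of $v$ meets $R_\sigma(A)$. With $\sigma$ ranging over $K$, the clauses are:

1. $a_v$ for $v\in A_0$, and $\neg a_v$ for forbidden $v$;
2. $a_v\Rightarrow a_u$ for every arc $(u,v)$;
3. $r_{\sigma,u}$ for $u\in X_\sigma$, and $\neg r_{\sigma,u}$ for $u\in Y_\sigma$;
4. $(a_v\wedge r_{\sigma,u})\Rightarrow f_{\sigma,v}$ and $f_{\sigma,v}\Rightarrow r_{\sigma,u}$, for every terminal $u$ in the family of $v$;
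5. $r_{\sigma,u}\Rightarrow a_v$ for every arc $(u,v)$ with $u\in T$ and $v\in\mathrm{An}(Y_\sigma)$.

A good set containing $A_0$ satisfies the formula under the intended interpretation. Conversely, take a satisfying assignment and let $A=\{v:a_v\text{ is true}\}$. This set is ancestral, contains $A_0$ and has no forbidden vertex. Clauses 3 and 4 make $r_{\sigma,u}$ true for every $u\in R_\sigma(A)$. Clauses 3 and 5 then give (1). So $A$ is good, and we output $A\setminus T$.

The formula is built by a constant number of graph searches and has size $O(\|G\|)$. Horn formulas can be solved in linear time [4]. □

### 4.3 Patterns without an Induced $P_4$

In general, satisfying one colour of $K$ can create new work for another, and this can happen repeatedly. If $H$ has no induced $P_4$, it suffices to treat each colour once.

**Theorem 4** *If the fixed twin-free pattern $H$ is a join of split graphs and has no induced $P_4$, then $\mathrm{Sep}(H)$ is NL-complete.*

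**Proof:** Any two colours of $K_i$ have nested neighbourhoods in $I_i$, since otherwise they form the middle edge of an induced $P_4$. Order $K$ as $\sigma_1,\dots,\sigma_s$ so that, within each $K_i$, these neighbourhoods are non-increasing. Write $Y_j=Y_{\sigma_j}$. If $\sigma_j\in K_i$, let $J_j$ consist of the terminals of $Y_j$ with colours in $I_i$. Then

$$J_l\subseteq Y_j\qquad\text{whenever } l\ge j. \tag{2}$$

For colours in the same clique $K_i$, this follows from the order. For colours in different cliques, it holds because $H$ is a join. For $j=1,\dots,s$, define

$$Q_j=R_{\sigma_j}\big(A_{j-1}\cup\mathrm{An}(Y_j)\big),\qquad A_j=A_{j-1}\cup\mathrm{An}\big(\mathrm{Ch}(Q_j)\cap\mathrm{An}(J_j)\big).$$

**Claim 1** *If a good set exists, then $A_s$ is good.*

**Proof:** Let $B\supseteq A_0$ be good. If $A_{j-1}\subseteq B$, then Lemma 6 gives

$$Q_j\subseteq R_{\sigma_j}(B\cup\mathrm{An}(Y_j))=R_{\sigma_j}(B).$$

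Condition (1) for $B$ now shows that $Q_j\cap Y_j=\emptyset$ and $A_j\subseteq B$. By induction, these statements hold for all $j$. In particular, $A_s$ has no forbidden vertex.

Fix $j$, with $\sigma_j\in K_i$. By (2), $A_s\subseteq A_{j-1}\cup\mathrm{An}(Y_j)$, so $R_{\sigma_j}(A_s)\subseteq Q_j$. By Observation 3, it remains to show that $A_s$ contains every $v\in\mathrm{Ch}(Q_j)$ that is an ancestor of some $y\in Y_j$.

If $y\in J_j$, then $v\in A_j$. If the colour of $y$ is in $K$, then $v\in A_0$. In the remaining case $y\notin T_i$. But $Q_j\subseteq T_i$, because $Q_j$ avoids $Y_j$. So $v$ is forced and lies in $A_0$. □

The set $A_s$ and the test of Observation 3 are defined by a constant number of nested reachability and Boolean operations. Since NL is closed under complement [7, 11], the problem is in NL.

For hardness, take an acyclic digraph with specified vertices $a,b$, and an edge $\alpha\beta$ of $H$. Add terminals $x,x'$ of colour $\alpha$ and $y$ of colour $\beta$, with arcs $(x,a)$, $(y,a)$ and $(b,x')$. Apply Lemma 5 to the parts $\{x,x'\}$ and $\{y\}$. If $a$ reaches $b$, then $a$ is both forced and forbidden; this configuration is a hod of [2]. Otherwise no vertex is forced, and the empty set is good. Non-reachability in acyclic digraphs is NL-complete, so the theorem follows. □

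## 5 Hardness Results

Our reductions use a device from the clause gadgets of [2], namely a path whose colliders are opened by selecting their descendants. The structure of $H$ will allow us to colour the gadgets so that no unintended demand is violated.

### 5.1 Switches and Wires

A *switch of colour $\alpha$* is a non-terminal $z$ with exactly one child $x_z$. This child is a terminal of colour $\alpha$ with no other neighbour. A *wire* between terminals $u$ and $w$, *controlled* by $z$, is a non-terminal $c$ whose only arcs are $(u,c)$, $(w,c)$ and the *control arc* $(c,z)$. In our constructions, every terminal other than the $x_z$ is a source, and acyclicity is immediate.

Deleting the control arcs leaves connected components, which we call *pieces*. An instance is *insulated* if, in each piece that has wires, all controlling switches have the same colour, and that colour is not adjacent to the colour of any terminal in the piece. A set $Z$ of non-terminals is *tidy* if it contains a wire exactly when it contains the controlling switch.

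**Lemma 7** *Let the instance be insulated and let $Z$ be tidy. Then every unblocked path joining a demand lies in one piece, and every wire on it is controlled by a switch in $Z$.*

**Proof:** Suppose that the path uses a control arc $(c,z)$. Then $c$ is a non-collider, so $c\notin Z$. Hence $z\notin Z$, and $z\notin\mathrm{An}(Z)$. So $z$ is also a non-collider, and the path ends with $c\to z\to x_z$.

After removing such end segments, we are left with a path in the piece of $c$. Thus the other endpoint is a terminal of that piece, or the child of a switch controlling a wire of that piece. By insulation, it does not form a demand with $x_z$.

So no control arc is used. Every wire on the path is then a collider, and lies in $\mathrm{An}(Z)$. As $Z$ is tidy, its switch lies in $Z$. □

A *chain* controlled by $z_1,\dots,z_r$ consists of new terminals $u_0,\dots,u_r$ and, for each $j\geq 1$, a wire between $u_{j-1}$ and $u_j$ controlled by $z_j$. Its non-colliders are terminals. Therefore it is unblocked by any $Z\subseteq V\setminus T$ that contains $z_1,\dots,z_r$, whether or not $Z$ is tidy.

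### 5.2 Patterns with a Dilemma

**Theorem 5** *If a twin-free pattern $H$ is not a join of split graphs, then $\mathrm{Sep}(H)$ is NP-complete.*

**Proof:** By Lemma 4, some colour $\gamma$ misses an edge $\alpha\beta$, where $\alpha$ misses an edge $\mu\nu$ and $\beta$ misses an edge $\mu'\nu'$. These seven colours need not be distinct.

Take a 3-SAT formula. For each variable $g$, replace $\neg g$ by a new variable $g'$, and add the clauses $g\vee g'$ and $\neg g\vee\neg g'$. Every clause is now entirely positive or entirely negative. We use the following gadgets.

- For each variable $g$, take a switch $\bar z_g$ of colour $\alpha$ and a switch $z_g$ of colour $\beta$. Give them a common parent, a new terminal of colour $\gamma$.
- For each positive clause, take a chain controlled by the switches $\bar z_g$ of its variables. Its two ends have colours $\mu,\nu$, and its other terminals have colour $\alpha$.
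- For each negative clause, take a chain controlled by the switches $z_g$ of its variables. Its two ends have colours $\mu',\nu'$, and its other terminals have colour $\beta$.

The instance is insulated. Each piece is a path, and the only demand inside a piece is formed by its ends.

Given a satisfying assignment, select $z_g$ for each true variable and $\bar z_g$ for each false variable, together with the wires they control. Each variable piece has a selected non-collider. Each clause piece has a wire whose switch is not selected. By Lemma 7, the selected set is a d-separator.

Conversely, let $Z$ be any d-separator. It contains at least one of $z_g,\bar z_g$ for each $g$. Declare $g$ true exactly when $\bar z_g\notin Z$. Since its chain is blocked, each positive clause has a variable with $\bar z_g\notin Z$, and this variable is true. Each negative clause has a variable with $z_g\notin Z$. Then $\bar z_g\in Z$, so this variable is false. □

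### 5.3 Patterns with an Induced $P_4$

**Theorem 6** *If $H$ has an induced $P_4$, then $\mathrm{Sep}(H)$ is P-hard.*

**Proof:** Let $\beta,\mu,\nu,\alpha$ be the induced path. Then $\alpha$ misses $\mu\beta$, and $\beta$ misses $\nu\alpha$. We reduce from Horn satisfiability, which is P-complete [6]. For each variable $g$, take a switch $z_g$ of colour $\alpha$ and a switch $z'_g$ of colour $\beta$. Then add the following gadgets.

- For a clause $(g_1\wedge\dots\wedge g_r)\Rightarrow g$ with $r\ge0$, take a chain controlled by $z_{g_1},\dots,z_{g_r}$. Give $u_0$ colour $\mu$ and its other terminals colour $\alpha$. Add the arc $(u_r,z'_g)$.
- For a clause $\neg(g_1\wedge\dots\wedge g_r)$ with $r\geq1$, take the same chain, but give $u_r$ colour $\beta$ and add no arc.
- For each variable $g$, take new terminals $w_0,w_1$ of colours $\nu,\beta$, with a wire between them controlled by $z'_g$. Add the arc $(w_1,z_g)$.

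The instance is insulated and its pieces are trees. The demands inside pieces are the pairs $u_0,x_{z'_g}$ from the first kind of gadget, $u_0,u_r$ from the second, and $w_0,x_{z_g}$ from the third.

Given a satisfying assignment, select $z_g$ and $z'_g$ for every true $g$, together with the wires they control. For each listed demand, the path inside its piece has a wire whose switch is not selected, or has a selected switch as a non-collider. By Lemma 7, we have a d-separator.

Conversely, let $Z$ be a d-separator, and declare $g$ true when $z_g\in Z$. If all premises of an implication with conclusion $g$ are true, the first gadget forces $z'_g\in Z$. The third gadget then forces $z_g\in Z$. The second gadget ensures that each negative clause has a false variable. So the formula is satisfied. □

Both reductions use logarithmic space. Theorem 1 is now proved.

## 6 Minimum Cost D-Separators

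Suppose that the non-terminals have non-negative costs and we seek a cheapest d-separator. Far fewer patterns remain manageable.

**Theorem 7** *Let $H$ be a fixed twin-free pattern. If $H$ is a clique on $r$ vertices, possibly together with an isolated vertex, then the minimum cost d-separator problem has a polynomial time $(2-2/r)$-approximation algorithm. Otherwise, unless P = NP, it has no polynomial time $2^{\log^{1-\varepsilon}|V|}$-approximation algorithm for any fixed $\varepsilon\in(0,1)$. This holds even for feasible instances with costs in $\{0,1\}$.*

**Proof:** In the first case, let $S$ be the union of the $r$ colour classes of the clique. The *moral graph* of an ancestral set is obtained by making the family of each of its vertices an undirected clique. By Lauritzen et al. [9], for disjoint $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ exactly when it separates them in the moral graph of $\mathrm{An}(X\cup Y\cup Z)$.

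Apply this to each pair $(X_\alpha,S\setminus X_\alpha)$ with $\alpha$ in the clique. We find that $Z\subseteq V\setminus T$ is a d-separator exactly when it separates all $r$ classes from each other in the moral graph of $\mathrm{An}(S\cup Z)$. That graph contains the moral graph $M$ of $\mathrm{An}(S)$. So $Z\cap\mathrm{An}(S)$ is also a d-separator, and it suffices to find a cheapest set of non-terminals separating the classes in $M$.

Identify each class to one vertex, and give the hidden vertices prohibitive cost. This is a node-weighted multiway cut problem with at most $r$ terminals. Garg, Vazirani and Yannakakis [5] approximate it within a factor $2-2/r$.

In the second case, recall that $H$ has at most one isolated colour and that its safe colours form a clique. Hence some unsafe colour $\alpha$ has a neighbour $\beta$. Let $\alpha$ miss the edge $\mu\nu$.

We reduce from Label Cut. Its input is a graph $D$ with labelled edges and two vertices $s,s'$. The task is to choose as few labels as possible so that deleting their edges disconnects $s$ from $s'$. Unless P = NP, this cannot be approximated within $2^{\log^{1-\varepsilon}N}$ for any fixed $\varepsilon\in(0,1)$, where $N$ is the input size [14].

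For each label $\ell$, create a directed path $y_\ell\to b_\ell\to z_\ell\to x_{z_\ell}$. Here $y_\ell$ is a terminal of colour $\beta$, $b_\ell$ is a non-terminal of cost one, and $z_\ell$ is a switch of colour $\alpha$. Make the vertices of $D$ terminals, giving $s$ colour $\mu$, $s'$ colour $\nu$ and the others colour $\alpha$. Replace each edge with label $\ell$ by a wire controlled by $z_\ell$. Switches and wires have cost zero. The instance is insulated.

Given a label cut $L$, select $b_\ell$ for $\ell\in L$, and select $z_\ell$ and its wires for $\ell\notin L$. By Lemma 7, this is a d-separator of cost $|L|$.

Conversely, let $Z$ be a d-separator and put $L=\{\ell:b_\ell\in Z\}$. For $\ell\notin L$ we must have $z_\ell\in Z$. So a path from $s$ to $s'$ in $D$ with no label in $L$ would give an unblocked path in $G$. Thus $L$ is a label cut whose size is the cost of $Z$. Since $|V|=O(N)$, the result follows. □

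## 7 Singleton Setpairs

### 7.1 Hidden Variables

The instances of Section 5 have large colour classes. If hidden variables are allowed, every class that occurs in a demand can be reduced to one vertex.

**Theorem 8** *Fix a pattern $F$ without isolated vertices. Consider instances with one terminal of each colour of $F$, and an arbitrary set of hidden variables. Deciding whether a d-separator exists takes linear time if $F$ becomes split when twins are merged, and is NP-complete otherwise. In particular, it is NP-complete for two singleton setpairs with hidden variables.*

**Proof:** Obtain $F'$ from $F$ by merging twins, and obtain $H$ from $F'$ by adding an isolated vertex. Then $H$ is twin-free and its complement is connected. So $H$ is a join of split graphs exactly when it is split, that is, when $F'$ is split. Theorem 3 gives the algorithm.

For hardness, take an instance of $\mathrm{Sep}(H)$. For each colour $\alpha$ of $F'$, add a new terminal $x_\alpha$ with parent set $X_\alpha$ and no children. Hide all the old terminals, and represent the remaining colours of $F$ by isolated vertices.

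The selectable vertices are unchanged. A new terminal cannot be internal to an unblocked path, as it would be a collider outside $\mathrm{An}(Z)$. Hence an unblocked path from $x_\alpha$ to $x_\beta$ contains an unblocked path from $X_\alpha$ to $X_\beta$ in the old graph. Conversely, any such old path extends to $x_\alpha$ and $x_\beta$, because its ends become unselected non-colliders. So the two instances have the same d-separators, and Theorem 5 applies. □

### 7.2 A Single-Exponential Algorithm

For $k$ singleton setpairs without hidden variables, the algorithm of [2, Theorem 7] blocks a path at the oldest non-terminal of one of its two arms. It tries $2^{4k^3}$ combinations of these choices. We use the same two choices, but arrange that each choice merges two blocks. This bounds the number of choices made in succession.

**Theorem 9** *For any pattern, an instance with $t\geq1$ terminals, counting hidden variables, can be solved in $O(2^t\,t\,\|G\|)$ time. The algorithm finds a d-separator if one exists.*

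**Proof:** For an ancestral set $A$, let $\mathrm{sat}(A)$ consist of the vertices that have no ancestor whose family meets two blocks of $A$. This set is ancestral, contains $A$, and has the same blocks as $A$. Hence $\mathrm{sat}(\mathrm{sat}(A))=\mathrm{sat}(A)$. Also, $A\subseteq B$ implies $\mathrm{sat}(A)\subseteq\mathrm{sat}(B)$. Call $A$ *saturated* if $\mathrm{sat}(A)=A$.

Every path that is clear for $\mathrm{sat}(A)$ is clear for $A$. So, by Lemma 2, if $A$ is good then $\mathrm{sat}(A)$ is good. It therefore suffices to search among saturated sets.

Begin with $A=\mathrm{sat}(\emptyset)$. If $A$ is good, output $A\setminus T$. Otherwise, find a demand and two clear paths as in Lemma 2. For each of these paths that contains a non-terminal, let $v$ be its first non-terminal and recurse on $\mathrm{sat}(A\cup\mathrm{An}(v))$. If no call finds a good set, report that there is no d-separator.

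To prove correctness, let $B$ be a saturated good set. It contains the initial set. Suppose that it contains the current set $A$, and that $A$ is not good. The starting vertices of the two chosen paths are equal or lie in one block of $B$. Since $B$ is good, one of the paths is not clear for $B$. As $B$ is ancestral, it contains the first non-terminal $v$ of that path. Hence $B$ contains $\mathrm{sat}(A\cup\mathrm{An}(v))$, and one of the recursive calls remains inside $B$.

In each recursive call we have $v\notin A=\mathrm{sat}(A)$. So some ancestor of $v$ has a family that meets two blocks of $A$, and the number of blocks falls. The recursion therefore has depth at most $t-1$ and makes fewer than $2^t$ calls. Saturation takes linear time, and the test for goodness takes $O(t\|G\|)$ time. □

The Exponential Time Hypothesis implies that 3-SAT with $n$ variables and $m$ clauses cannot be solved in time $2^{o(n+m)}$ [8]. Under this hypothesis, the exponent in Theorem 9 has the right order.

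**Corollary 1** *For $k$ singleton setpairs and no hidden variables, a d-separator can be found in $O(4^k\,k\,\|G\|)$ time if one exists. Under the Exponential Time Hypothesis, its existence cannot be decided in time $2^{o(k)}\|G\|^{O(1)}$.*

**Proof:** The upper bound is Theorem 9 with $t=2k$. For the lower bound, take the instance of Theorem 5, which has size $O(n+m)$. Keep only the one demand inside each piece, and pair every remaining terminal with a new isolated vertex. This gives $k=O(n+m)$ disjoint singleton setpairs and leaves the selectable vertices unchanged.

The d-separator obtained from a satisfying assignment is still valid. The converse argument in Theorem 5 used only the demands that we kept. So the new instance has a d-separator exactly when the formula is satisfiable. □

## References

[1] S. Acid and L. de Campos. An algorithm for finding minimum d-separating sets in belief networks. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:1302.3549.

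[2] J. Atherton, D. Ruths, and A. Vetta. Computation in causal graphs. *Journal of Graph Algorithms and Applications*, 23(2):317–344, 2019.

[3] C. Chekuri and V. Madan. Approximating multicut and the demand graph. In *Proceedings of the 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017. arXiv:1607.07200.

[4] W. Dowling and J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *Journal of Logic Programming*, 1(3):267–284, 1984.

[5] N. Garg, V. Vazirani, and M. Yannakakis. Multiway cuts in node weighted graphs. *Journal of Algorithms*, 50(1):49–61, 2004.

[6] R. Greenlaw, H. Hoover, and W. Ruzzo. *Limits to Parallel Computation: P-Completeness Theory.* Oxford University Press, 1995.

[7] N. Immerman. Nondeterministic space is closed under complementation. *SIAM Journal on Computing*, 17(5):935–938, 1988.

[8] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

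[9] S. Lauritzen, A. Dawid, B. Larsen, and H. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[10] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[11] R. Szelepcsényi. The method of forced enumeration for nondeterministic automata. *Acta Informatica*, 26:279–284, 1988.

[12] J. Tian, A. Paz, and J. Pearl. Finding minimal d-separators. Technical Report R-254, Cognitive Systems Laboratory, UCLA, 1998.

[13] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.

[14] P. Zhang, J.-Y. Cai, L. Tang, and W. Zhao. Approximation and hardness results for label cut and related problems. *Journal of Combinatorial Optimization*, 21(2):192–208, 2011.
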